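# THE MINIMAX REGRET OF MUTUAL-INFORMATION-PRIVATE ONLINE CONVEX OPTIMIZATION ON EVERY DOMAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The trade-off between regret and information leakage is characterized for online convex optimization in which each user reveals at most $C$ nats. For $L$-Lipschitz losses on a convex set $\mathcal S\subset\mathbb R^d$ of radius $B$ and Gaussian width $\omega(\mathcal S)$, a smoothed gradient method has regret at most $L\omega(\mathcal S)\sqrt{T/(2C)}+BL\sqrt T$. The main result is a finite-horizon converse. On every domain, against adaptive losses, no interactive mechanism improves the first term, including its constant, once $T\gg d^4/C$. In this range the whole bound is tight within a factor of four for every $C$. A second, dimension-free converse determines the minimax regret at all horizons up to one logarithmic factor.

***Index Terms*—** Online learning, privacy, mutual information, Gaussian width, minimax regret.

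## 1. INTRODUCTION

Users who do not trust an online learner can randomize their data before sending it. Zhang and Venkitasubramaniam [1] let each user add $\mathcal N(0,\sigma^2I)$ noise to a sub-gradient. They proved that the leakage is at most $C=\frac d2\log(1+\frac{L^2}{d\sigma^2})$ and that online gradient descent (OGD) has regret at most

$$B\sqrt{(L^2+d\sigma^2)T}=BL\sqrt{\frac{T}{1-e^{-2C/d}}}.\tag{1}$$

This quantity exceeds $BL\sqrt{dT/(2C)}$ whatever the shape of the hypothesis set. It also leaves open whether another mechanism could do better. A learner might, for example, redesign the mechanism in every round and spend the whole budget on the directions that currently matter.

We show that the correct replacement for $B\sqrt d$ is the Gaussian width

$$\omega(\mathcal S)=\mathbb E\max_{u\in\mathcal S}\langle g,u\rangle,\qquad g\sim\mathcal N(0,I).$$

Let $\mathcal R_T$ be the minimax regret over all $C$-private interactive algorithms, against losses that may depend on the public transcript. Let $D$ be the diameter of $\mathcal S$. For all $\mathcal S$, $T$, $C$ and $\delta\in(0,1)$, we prove

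$$(1-\delta)L\omega(\mathcal S)\sqrt{\frac T{2C}}-\frac{8LDd^2}{C\delta^{3/2}}\;\le\;\mathcal R_T\;\le\;L\omega(\mathcal S)\sqrt{\frac T{2C}}+BL\sqrt T.\tag{2}$$

On the $\ell_1$ ball, for instance, the factor $\sqrt d$ drops to $\sqrt{2\log(2d)}$, and no mechanism removes the logarithm.

### Related work

Duchi, Jordan and Wainwright [2] study stochastic optimization under mutual-information privacy. They obtain rates up to constants for particular norm balls, with unbiased perturbations of sub-gradients. Acharya et al. [3] allow adaptively chosen channels under local differential privacy or communication limits. Their lower bounds concern the worst domain of a given diameter. Barnes and Özgür [4] bound the trace of the Fisher information by the mutual information. Lemma 1 below starts from an inequality of that kind and turns it into a matrix bound.

Gaussian width appears in upper bounds for centrally private risk minimization [5]. Agarwal and Singh [6] obtain an additive width term in private online learning, for linear losses fixed in advance. Our upper bound covers convex and adaptive losses. It uses the known ideas of Gaussian smoothing [7] and of averaging over future randomness [8].

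To our knowledge, no earlier lower bound in this model matches on each individual domain or gives the leading constant there. Our first adversary releases a hidden Gaussian vector gradually, an idea from feedback coding [9] and from Kyle's model of insider trading [10]. The second uses the averaging step of direct-sum arguments in communication complexity [11].

## 2. MUTUAL-INFORMATION-PRIVATE SMOOTHED GRADIENT DESCENT ALGORITHM

Throughout, $\mathcal S$ is compact and convex with diameter $D>0$, and logarithms are natural. We place the origin at the center of the smallest ball containing $\mathcal S$ and call its radius $B$. Jung's theorem gives $B\le D/\sqrt2$. Comparing $\mathcal S$ with a diameter and with the enclosing ball gives $D/\sqrt{2\pi}\le\omega(\mathcal S)\le B\sqrt d$. A *loss* is a convex function with a sub-gradient of Euclidean norm at most $L$ at each point of $\mathcal S$.

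**Definition 1** (Private Online Convex Optimization)**.** *In round $t$, the learner uses the past messages and its own coins to announce a point $w_t\in\mathcal S$ and a channel $W_t$. A loss $f_t$ is chosen, and the user sends $Y_t\sim W_t(\cdot\mid f_t)$. A channel is $C$-private if $I(f;Y)\le C$ for every input distribution. An algorithm is $C$-private if every channel it announces is.*

Messages take values in any standard Borel space. They may depend on the entire loss and need not be unbiased. The constraint is imposed given the past, since otherwise an earlier public message could serve as a one-time pad. The algorithm of [1] meets this definition.

Algorithm 1 keeps the encryption layer of [1] and changes the learner. Here $\Pi_{\mathcal S}$ is the Euclidean projection, and

$$\sigma^2=\frac{L^2}{d(e^{2C/d}-1)}\le\frac{L^2}{2C}.$$

---
**Algorithm 1** Mutual-information-private smoothed OGD

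1. **Encryption layer:**
2. Given $w_t$, choose $z_t\in\partial f_t(w_t)$ with $\|z_t\|\le L$
3. Send $\tilde z_t=z_t+v_t$, with fresh noise $v_t\sim\mathcal N(0,\sigma^2I)$
4. **Learner:**
5. Maintain $\theta_t=-\sum_{j<t}\tilde z_j$
6. Predict $w_t=\mathbb E_g\,\Pi_{\mathcal S}\big(\eta(\theta_t+\sigma\sqrt{T+1-t}\,g)\big)$
---

**Theorem 1** (Privacy Guarantee, from [1])**.** *Algorithm 1 is $C$-private.*

*Proof.* The message is the output of a $d$-dimensional Gaussian channel with input power at most $L^2$. Its capacity is at most $\frac d2\log(1+\frac{L^2}{d\sigma^2})=C$. □

**Definition 2.** *An adversary chooses $f_t$, possibly at random, from the transcript, which consists of all announcements and messages so far. Set*

$$\mathrm{Regret}(\mathcal A)=\sup_{\text{adversary}}\ \max_{u\in\mathcal S}\ \mathbb E\sum_{t=1}^T[f_t(w_t)-f_t(u)],$$

*and let $\mathcal R_T$ be the infimum of $\mathrm{Regret}(\mathcal A)$ over all $C$-private algorithms.*

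Fixed loss sequences are a special case. The proof of (1) in [1] also applies to this definition.

**Theorem 2** (Regret Guarantee)**.** *Let $h(\theta)=\max_{u\in\mathcal S}\{\langle\theta,u\rangle-\|u\|^2/(2\eta)\}$. Algorithm 1 has regret at most*

$$\frac{B^2}{2\eta}+\frac{\eta L^2T}2+\mathbb E\,h(\sigma\sqrt T g).\tag{3}$$

*For every $\eta>0$, this is strictly smaller than the bound $\frac{B^2}{2\eta}+\frac\eta2T(L^2+d\sigma^2)$ of [1]. For $\eta=B/(L\sqrt T)$, it is at most $(BL+\sigma\omega(\mathcal S))\sqrt T$.*

*Proof.* The gradient $\nabla h(\theta)=\Pi_{\mathcal S}(\eta\theta)$ is $\eta$-Lipschitz. The same therefore holds for the gradient of

$$\Phi_t(\theta)=\mathbb E\,h(\theta+\sigma\sqrt{T+1-t}\,g),$$

and $w_t=\nabla\Phi_t(\theta_t)$. The noise $v_t$ is independent of $(\theta_t,z_t)$, so

$$\mathbb E_{v_t}\Phi_{t+1}(\theta_{t+1})=\Phi_t(\theta_t-z_t)\le\Phi_t(\theta_t)-\langle z_t,w_t\rangle+\frac{\eta L^2}2.$$

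For a fixed $u\in\mathcal S$,

$$\mathbb E\,\Phi_{T+1}(\theta_{T+1})\ge-\mathbb E\sum_t\langle z_t,u\rangle-\frac{B^2}{2\eta}.$$

Summing over $t$ and using $f_t(w_t)-f_t(u)\le\langle z_t,w_t-u\rangle$ gives (3).

The comparison with [1] follows from $h(\theta)=\frac\eta2\|\theta\|^2-\frac1{2\eta}\mathrm{dist}(\eta\theta,\mathcal S)^2$. The last claim follows from $h(\theta)\le\max_{u\in\mathcal S}\langle\theta,u\rangle$. □

This proves the upper bound in (2). The expectation in line 6 can be replaced by an average of $m$ independent projections. The mean error is at most $B/\sqrt m$ per round, so the regret grows by at most $BLT/\sqrt m$.

## 3. OPTIMALITY AMONG ALL PRIVATE ALGORITHMS

**Theorem 3** (Regret Lower Bound)**.** *For all $\mathcal S$, $T\ge1$, $C>0$ and $\delta\in(0,1)$,*

$$\mathcal R_T\ge(1-\delta)L\omega(\mathcal S)\sqrt{\frac T{2C}}-\frac{8LDd^2}{C\delta^{3/2}}.$$

We use only linear losses $f(w)=-\langle x,w\rangle$ with $\|x\|\le L$, and regard $x$ as the channel input. Put

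$$\beta=\sqrt{\frac{1-\delta}{2C}},\qquad\kappa=\frac d{\sqrt{\delta C}}.$$

The following lemma shows that a private channel cannot profit from concentrating on a few directions. A suitable input distribution limits its Fisher information in all directions at once.

**Lemma 1.** *There is a countable list of finitely supported laws of pairs $(x,s)\in\mathbb R^d\times\mathbb R^d$, each satisfying*

$$\|x\|=L,\quad\|s\|\le\kappa,\quad\mathbb Ex=\mathbb Es=0,\quad\mathbb E[xs^\top]=\beta LI,\tag{4}$$

*with the following property. For every $C$-private channel $x\mapsto Y$, some law in the list gives $\mathbb E[\xi\xi^\top]\preceq I$, where $\xi=\mathbb E[s\mid Y]$.*

*Proof.* Consider each rational symmetric matrix $\Sigma\succeq\frac\delta{2d}I$ of trace one. Fix orthonormal eigenvectors $e_i$ with eigenvalues $p_i$. For independent uniform signs $\varepsilon_i$, set

$$x=L\sum_i\varepsilon_i\sqrt{p_i}\,e_i,\qquad s=\beta\sum_i\frac{\varepsilon_i}{\sqrt{p_i}}\,e_i.$$

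These laws satisfy (4). So do their finite mixtures with rational weights, which form the list.

Fix a channel, and let $K_\Sigma=\mathbb E[\xi\xi^\top]$ under the law indexed by $\Sigma$. By Pinsker's inequality and the independence of the signs,

$$\mathrm{tr}(\Sigma K_\Sigma)=\beta^2\sum_i\mathbb E\big(\mathbb E[\varepsilon_i\mid Y]\big)^2\le2\beta^2\sum_iI(\varepsilon_i;Y)\le2\beta^2C=1-\delta.\tag{5}$$

Suppose that the convex hull of the $K_\Sigma$ misses the open convex set $\{K:K\prec I\}$. Separation gives a nonzero symmetric $H$ with $\mathrm{tr}(HK_\Sigma)\ge\sup_{K\prec I}\mathrm{tr}(HK)$ for every $\Sigma$. The supremum is finite, so $H\succeq0$. After normalizing $\mathrm{tr}H=1$, we have $\mathrm{tr}(HK_\Sigma)\ge1$ for every $\Sigma$.

Choose a rational $\Sigma$ of trace one within operator distance $\frac\delta{2d}$ of $(1-\delta)H+\frac\delta dI$. Then $\Sigma\succeq(1-\delta)H+\frac\delta{2d}I$. Hence $\mathrm{tr}(\Sigma K_\Sigma)>1-\delta$, which contradicts (5).

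Some finite convex combination therefore satisfies $\sum_j\alpha_jK_{\Sigma_j}\prec I$, and its weights can be taken rational. For the corresponding mixture, Jensen's inequality applied to the mixture index gives $\mathbb E[\xi\xi^\top]\preceq\sum_j\alpha_jK_{\Sigma_j}$. □

The adversary will hide a Gaussian vector $g$ and use the point of $\mathcal S$ that maximizes $\langle g,\cdot\rangle$ as comparator. The negative posterior score of $g$ is uncorrelated with every prediction, while its correlation with this comparator is exactly $\omega(\mathcal S)$. We bias the losses along an approximation of that score which is affine in $g$.

*Proof of Theorem 3.* The adversary uses only the transcript and its own randomness, so we may condition on the learner's coins.

*Step 1: the adversary.* In round $t$, let $P_t$ be the first law in the list that satisfies the conclusion of Lemma 1 for $W_t$. Let $Q_t$ be the output law of $W_t$ under $P_t$, and put

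$$\xi_t(y)=\mathbb E_{P_t}[s\mid Y=y],\qquad K_t=\int\xi_t\xi_t^\top dQ_t\preceq I.$$

These objects are determined by $Y_{<t}$, measurably because the list is countable. We have $\|\xi_t\|\le\kappa$ and $\int\xi_t\,dQ_t=0$. Outside integrals, $\xi_t$ stands for $\xi_t(Y_t)$.

Before play, draw $g\sim\mathcal N(0,I)$ and let $u$ maximize $\langle g,\cdot\rangle$ over $\mathcal S$. Set $\tau=\sqrt{(1-\delta)/T}$, $M_1=I$, $V_1=g$, and

$$M_{t+1}=M_t+\tau^2M_tK_tM_t,\qquad V_{t+1}=V_t-\tau M_t(\xi_t-\tau K_tV_t).$$

Let $\bar V_t$ be the projection of $V_t$ onto the centered ball of radius $\rho=1/(2\tau\kappa)$. The adversary draws $(x_t,s_t)$ from

$$(1+\tau\langle s,\bar V_t\rangle)\,P_t(dx,ds)$$

and plays $f_t(w)=-\langle x_t,w\rangle$. By (4), this is a probability law. Writing $\mathbb E_t$ for expectation given $(g,Y_{<t})$, we have

$$\mathbb E_t\,x_t=\beta L\tau\bar V_t.\tag{6}$$

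Given $(g,Y_{<t})$, the density of $Y_t$ with respect to $Q_t$ is

$$\ell_t=1+\tau\langle\xi_t,\bar V_t\rangle\in[\tfrac12,\tfrac32].$$

For fixed messages, induction shows that $V_t$ is affine in $g$ with symmetric Jacobian $M_t\succeq I$. Let $b_t=1/(1-(t-1)\tau^2)$. Since $b_{t+1}-b_t\ge\tau^2b_t^2$, a second induction and a telescoping sum give

$$\|M_t\|\le b_t,\qquad\sum_{t=1}^T\tau^2b_t^2\le\frac1\delta-1.\tag{7}$$

*Step 2: the score.* Let $\gamma$ be the standard Gaussian density. The pair $(g,Y_{<t})$ has density $q_t=\gamma(g)\prod_{j<t}\ell_j$ with respect to $dg\,Q_1(dy_1)\cdots Q_{t-1}(dy_{t-1})$, and the kernels $Q_j$ do not involve $g$. Define, almost everywhere,

$$U_t=-\nabla_g\log q_t=g-\tau\sum_{j<t}M_jJ_j\frac{\xi_j}{\ell_j}.$$

Here $J_j$ is the Jacobian of the ball projection at $V_j$. It is symmetric, has norm at most one, and equals $I$ when $\|V_j\|<\rho$.

Each $\ell_j$ is bounded and Lipschitz in $g$, so $\int\nabla_gq_t\,dg=0$. Thus $\mathbb E[U_t\mid Y_{<t}]=0$. Also $\mathbb E_t[\xi_t/\ell_t]=\int\xi_t\,dQ_t=0$, so $U_t$ is a martingale and $\mathbb E[U_t\mid g]=g$. Since $w_t$ is a function of $Y_{<t}$ and $u$ is a function of $g$,

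$$\mathbb E\langle U_t,u-w_t\rangle=\mathbb E\langle g,u\rangle=\omega(\mathcal S).\tag{8}$$

Moreover, $\mathbb E_t\|U_{t+1}-U_t\|^2\le\tau^2b_t^2\int\|\xi_t\|^2\ell_t^{-1}dQ_t\le2d\tau^2b_t^2$. By (7),

$$\mathbb E\|U_t\|^2\le2d/\delta.\tag{9}$$

*Step 3: the bias is close to the score.* Let $\nu$ be the first $t$ with $\|V_t\|\ge\rho$. On $\{t<\nu\}$ we have $\mathbb E_t\xi_t=\tau K_tV_t$. Hence $V_{t\wedge\nu}$ is a martingale whose increments have second moment at most $\frac32d\tau^2b_t^2$. By (7) and Markov's inequality,

$$\mathbb E\|V_{t\wedge\nu}\|^2\le\frac{2d}\delta,\qquad\Pr(\nu\le t)\le\frac{2d}{\delta\rho^2}.\tag{10}$$

Put $\Delta_t=V_t-U_t$, so that $\Delta_1=0$. On $\{t<\nu\}$,

$$\Delta_{t+1}-\Delta_t=\tau^2M_t\Big(K_tV_t-\frac{\xi_t\langle\xi_t,V_t\rangle}{\ell_t}\Big).$$

This increment has conditional mean zero. Its conditional second moment is at most

$$\tau^4b_t^2\int\frac{\|\xi_t\|^2\langle\xi_t,V_t\rangle^2}{\ell_t}\,dQ_t\le2\tau^4b_t^2\kappa^2\|V_t\|^2.$$

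Summing with (7) and (10) gives $\mathbb E\|\Delta_{t\wedge\nu}\|^2\le4\tau^2\kappa^2d/\delta^2$.

On $\{t<\nu\}$ we have $\bar V_t-U_t=\Delta_{t\wedge\nu}$. On the complement we use $\|\bar V_t-U_t\|\le\rho+\|U_t\|$. Then (9), (10) and the Cauchy–Schwarz inequality give

$$\mathbb E\|\bar V_t-U_t\|\le\frac{2\tau\kappa\sqrt d}\delta+\frac{4d}{\delta\rho}\le\frac{10\tau\kappa d}\delta.\tag{11}$$

*Step 4: the regret.* By (6), (8), (11) and $\|u-w_t\|\le D$,

$$\mathbb E\sum_t[f_t(w_t)-f_t(u)]=\beta L\tau\sum_t\mathbb E\langle\bar V_t,u-w_t\rangle\ge\beta L\tau T\Big(\omega(\mathcal S)-\frac{10D\tau\kappa d}\delta\Big).$$

Here $\beta\tau T=(1-\delta)\sqrt{T/(2C)}$ and $\beta\tau^2T\kappa\le d/(C\sqrt{2\delta})$. Since $10/\sqrt2<8$, the claimed bound holds on average over $g$. It therefore holds for some value of $g$, which fixes both an adversary and a comparator. □

We also need the usual non-private bound. The Khintchine–Kahane inequality [12] states that, for Euclidean vectors $y_j$ and independent uniform signs,

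$$\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|\ge\Big(\frac12\sum_j\|y_j\|^2\Big)^{1/2}.\tag{12}$$

Take $f_t(w)=L\varepsilon_t\langle e,w\rangle$, with $e$ a unit vector along a diameter and the signs drawn before play. Comparing with the better endpoint of that diameter gives

$$\mathcal R_T\ge\frac{LD}2\,\mathbb E\Big|\sum_t\varepsilon_t\Big|\ge\frac12BL\sqrt T.\tag{13}$$

**Corollary 1.** *Let $\Lambda_T=L\omega(\mathcal S)\sqrt{T/(2C)}$.*

*(a) For every $\mathcal S$, every $C$ and every $T\ge10^6d^4/C$,*

$$\tfrac14\big(\Lambda_T+BL\sqrt T\big)\le\mathcal R_T\le\Lambda_T+BL\sqrt T.$$

*(b) Along any sequence of problems with $CT/d^4\to\infty$ and $CB^2/\omega(\mathcal S)^2\to0$, we have $\mathcal R_T/\Lambda_T\to1$.*

*Proof.* Since $D^2\le2\pi\omega(\mathcal S)^2$, Theorem 3 gives $\mathcal R_T\ge(1-2\delta)\Lambda_T$ whenever $T\ge256\pi d^4/(C\delta^5)$. For (a), take $\delta=1/4$ and average with (13). For (b), let $\delta\to0$ slowly and note that $BL\sqrt T/\Lambda_T\to0$. Theorem 2 supplies both upper bounds. □

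Part (b) covers every fixed domain as $C\to0$. It also covers every fixed budget on domains with $\omega(\mathcal S)/B\to\infty$, such as balls, cubes and simplices of growing dimension.

## 4. EXTENSION TO SHORT HORIZONS

When $T$ is small, the learner can ignore the fine structure of $\mathcal S$. Let $N(r)$ be the largest size of a subset of $\mathcal S$ with pairwise distances at least $r$, and define

$$\mathcal E_T=\sup_{r>0}\ r\min\Big\{T,\sqrt{\frac{T\log N(r)}C}\Big\}.$$

**Theorem 4** (Regret at Every Horizon)**.** *There is a universal constant $c$ such that, for all $\mathcal S$, $T$ and $C$,*

$$\max\Big\{\frac{BL\sqrt T}2,\frac{L\mathcal E_T}{80}\Big\}\le\mathcal R_T\le BL\sqrt T+cL\mathcal E_T\log(2+CT).$$

*Proof. Lower bound.* The first term is (13). For the second, we hide the comparator among decoys. Again condition on the learner's coins. Fix $r$ with $N=N(r)\ge2$, draw $u$ uniformly from an $r$-separated set of size $N$, and put $n=\lceil4CT/\log N\rceil$.

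In round $t$, compute the posterior of $u$ from the transcript by Bayes' rule. Let $u_1=u$, draw $u_2,\dots,u_n$ independently from the posterior, and let $\bar u$ be the average of all $n$ points. Play the linear loss with

$$x_t=L\frac{\bar u-w_t}{\|\bar u-w_t\|},$$

taking $x_t=0$ if $\bar u=w_t$.

Given $Y_{<t}$, the $u_j$ are i.i.d. and $x_t$ is a symmetric function of them. Hence

$$nI(u;Y_t\mid Y_{<t})\le I(u_1,\dots,u_n;Y_t\mid Y_{<t})\le C.$$

By the chain rule, $I(u;Y_{\le T})\le\frac14\log N$.

Let $u_1',\dots,u_n'$ be further independent draws from the posterior, with average $\bar u'$. Symmetry, the triangle inequality, (12) and the Cauchy–Schwarz inequality give

$$\mathbb E\langle x_t,u-w_t\rangle=L\,\mathbb E\|\bar u-w_t\|\ge\frac L2\mathbb E\|\bar u-\bar u'\|\ge\frac{L\,\mathbb E\|u-u_1'\|}{\sqrt{8n}}.$$

If $\Pr(u_1'=u)\ge0.9$, Fano's inequality would give $I(u;Y_{<t})\ge0.9\log N-0.33>\frac14\log N$. Therefore $\mathbb E\|u-u_1'\|\ge r/10$.

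The expected regret is thus at least $LrT/(10\sqrt{8n})$, and the same holds for some fixed $u$. Since $n\le\max\{1,8CT/\log N\}$, the lower bound follows.

*Upper bound.* Put $r_0=2\mathcal E_T/T$. For $r\ge r_0$ we have $rT>\mathcal E_T$, so

$$\sqrt{\log N(r)}\le\frac{\mathcal E_T}r\sqrt{\frac CT}.$$

Run Algorithm 1 on the convex hull of a maximal $r_0$-separated set $\mathcal S'\subset\mathcal S$. Every comparator lies within $r_0$ of $\mathcal S'$, so the regret is at most

$$Lr_0T+BL\sqrt T+L\omega(\mathcal S')\sqrt{T/(2C)}.$$

Dudley's inequality [13] bounds the Gaussian width of a set by a universal multiple $c'$ of the integral of the square root of its log packing number. Thus

$$\omega(\mathcal S')\le c'\int_0^D\sqrt{\log N(\max\{r,r_0\})}\,dr\le c'\mathcal E_T\sqrt{\frac CT}\Big(1+\log_+\frac D{r_0}\Big).$$

Finally, $N(D)\ge2$ implies $D/r_0\le\max\{1,\sqrt{CT}\}$. □

For some domains no logarithmic gap remains. The $\ell_1$ ball of radius $B$ has $N(B)\ge2d$ and $\omega(\mathcal S)\le B\sqrt{2\log(2d)}$. Theorems 2 and 4, with the trivial bound $LDT$, give

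$$\mathcal R_T=\Theta\Big(BL\min\Big\{T,\sqrt{T\big(1+\tfrac{\log(2d)}C\big)}\Big\}\Big)$$

uniformly in $d$, $T$ and $C$.

## 5. NUMERICAL RESULTS

Table 1 evaluates the coefficient of $\sqrt T$ in each bound on the $\ell_1$ ball with $B=L=1$. The entries are rounded values of the formulas, with $\omega(\mathcal S)=\mathbb E\|g\|_\infty\approx2.75$, $4.02$ and $5.00$ in the three dimensions. The budget $\frac12\log2$ is the one used in [1].

| $C$ | $d$ | Bound (1) | Upper bound in (2) | Lower bound as $T\to\infty$ |
|---|---|---|---|---|
| $\frac12\log2$ | $10^2$ | 12.0 | 4.3 | 3.3 |
| $\frac12\log2$ | $10^4$ | 120 | 5.8 | 4.8 |
| $\frac12\log2$ | $10^6$ | 1201 | 7.0 | 6.0 |
| $0.01$ | $10^2$ | 70.7 | 20.4 | 19.4 |
| $0.01$ | $10^4$ | 707 | 29.4 | 28.4 |

**Table 1.** Regret divided by $\sqrt T$ on the $\ell_1$ ball.

## 6. CONCLUSION

On every convex domain, a leakage budget $C$ costs $L\omega(\mathcal S)\sqrt{T/(2C)}$ in regret once $T\gg d^4/C$. Whenever this term dominates the non-private regret, Gaussian noise with a smoothed learner is optimal among all interactive mechanisms, including the leading constant. At shorter horizons the minimax regret is determined within a logarithmic factor.

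The lower bounds use losses that react to the public transcript, and we do not claim them for sequences fixed in advance. We also do not know whether the threshold $d^4/C$ can be lowered to $d/C$.
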